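# CONVERGENCE THRESHOLDS OF DAMPED NEWTON METHODS FOR VARIATIONAL INCLUSIONS UNDER A CENTER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve $0\in f(x)+G(x)$. Let $\theta$ be the product of a bound for $\|\nabla f(x)-\nabla f(x^*)\|$ and a Lipschitz constant of the inverse of the linearized inclusion. We ask for which $\theta$ Newton's method with constant step $1/h\le1$ has, in all Banach spaces, a radius of convergence depending only on $h$ and the constants in the hypotheses. When the inverse has a Lipschitz selection through $x^*$, in particular under strong regularity, we find the exact threshold. It equals $1/3$ for $h=1$, is larger for every $h>1$, and tends from below to the root $0.391\ldots$ of an explicit equation as $h\to\infty$. Above the threshold there are smooth equations with attracting cycles. Under Aubin continuity alone, we obtain convergent sequences beyond $1/3$ for each $h>1$, and for every $\theta<0.371\ldots$ when $h$ is large.

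2020 *Mathematics Subject Classification*: 49J53, 65J15, 47H04, 47B35.

*Key words and phrases*: damped Newton method, variational inclusion, center condition, Aubin continuity, optimal transport, Hankel matrix.

**1. Introduction.** Let $X$ and $Y$ be Banach spaces, and let $x^*$ be a solution of

$$0\in f(x)+G(x),\tag{1.1}$$

where $f:X\to Y$ is Fréchet differentiable near $x^*$ and $G:X\to2^Y$ has closed graph. We call $z$ a *Newton point at* $x$ if

$$0\in f(x)+\nabla f(x)(z-x)+G(z).\tag{1.2}$$

Newton's method moves from $x_k$ to a Newton point at $x_k$. Its behavior is governed by the linearization

$$Q(x)=f(x^*)+\nabla f(x^*)(x-x^*)+G(x).$$

Write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$. The map $Q^{-1}$ is *Aubin continuous* at $(0,x^*)$ with constants $M,a,b>0$ if

$$\operatorname{dist}(x',Q^{-1}(y''))\le M\|y'-y''\|\quad\text{for } y',y''\in\mathbb B_b(0),\ x'\in Q^{-1}(y')\cap\mathbb B_a(x^*).\tag{1.3}$$

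Dontchev [10] obtained quadratically convergent Newton sequences from Aubin continuity and a Lipschitz derivative. Argyros and Hilout [2] assumed only that

$$\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|),\tag{1.4}$$

with $\omega$ continuous and nondecreasing, and proved linear convergence when $M\omega(a)<1/2$. Their proof needs just the number $\omega(a)$. It gives a *uniform* radius of convergence, that is, one that depends only on the constants in the hypotheses.

They conclude by remarking that (1.4) can be replaced by its centered version, in which $x'=x^*$. The corresponding information is then a number $\mu>0$ with

$$\|\nabla f(x)-\nabla f(x^*)\|\le\mu\quad\text{for } x\in\mathbb B_a(x^*).\tag{1.5}$$

Put $\theta=M\mu$. If the radius may depend on $f$, the condition $\theta<1/2$ does suffice, because the Taylor remainder at $x^*$ is $o(\|x-x^*\|)$. With a uniform radius, the standard estimate gives the factor $2\theta/(1-\theta)$ and so requires $\theta<1/3$. The same bound appears for the semismooth Newton method in [4].

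The paper [2] also treats the variant of Jean-Alexis and Piétrus [14] (see also [18]),

$$0\in f(x_k)+h\nabla f(x_k)(x_{k+1}-x_k)+G(x_{k+1}),\tag{1.6}$$

where $|1-h|$ enters the estimates as an additional error. We ask the opposite question. *Can the parameter $h$ recover what is lost in passing from (1.4) to (1.5)?*

For general $G$, no bound on $\theta$ makes (1.6) converge. Indeed, for $h\ne1$, $f(x)=x$ and $G(x)=\{-(h+1)x/2\}$ on $\mathbb R$, it gives $x_{k+1}=2x_k$. We therefore evaluate $G$ at $z_k=x_k+h(x_{k+1}-x_k)$ and study, for constant $h\ge1$, the damped method

$$\begin{cases}z_k\text{ is a Newton point at }x_k,\\ x_{k+1}=x_k+h^{-1}(z_k-x_k).\end{cases}\tag{1.7}$$

This is exactly (1.6) when $G$ is constant, in particular for equations.

Our answer is that $h$ recovers a definite part of the loss, but never all of it. In Section 2 we define numbers $\theta_h$, with $\theta_1=1/3$ and $\theta_h>1/3$ for $h>1$. We then prove the following.

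- If $Q^{-1}$ has an $M$-Lipschitz selection through $(0,x^*)$ and $\theta<\theta_h$, then (1.7), implemented with this selection, converges R-linearly with a uniform radius (Theorem 3.3).
- If $\theta_h<\theta<1$, there is no uniform radius, even for $C^\infty$ equations in finite-dimensional spaces with the maximum norm (Theorem 4.1).
- As $h\to\infty$, $\theta_h$ tends from below to the root $\theta_\infty=0.391\ldots$ of the equation (Theorem 5.1)
$$\theta\int_0^\infty\frac{y^2\coth y}{\sinh y-\theta y}\,dy=\frac{\pi^2}4.\tag{1.8}$$
- Under (1.3) and (1.5) alone, sequences converging to a solution exist, with a uniform radius, for some $\theta>1/3$ whenever $h>1$. They exist for every $\theta<0.371\ldots$ when $h$ is large (Theorem 3.1 and Corollary 3.2). We do not determine the exact threshold in this case.

Later work on (1.1) includes inexact methods [12], Kantorovich-type theorems [8], and radii of convergence under majorant conditions [1, 13]. The last of these use the growth of the modulus of continuity of $\nabla f$, about which (1.5) says nothing. We know of no earlier result that passes $1/3$ with a uniform radius in general Banach spaces under (1.5). The usual one-step estimate cannot do so, since for (1.7) it gives the factor $1-h^{-1}+2h^{-1}\theta/(1-\theta)$.

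We compare all pairs of iterates instead, regarding (1.7) as an inexact Krasnosel'skiĭ–Mann iteration. Recursive bounds of this kind are due to Baillon and Bruck [3] and to Cominetti, Soto and Vaisman [9]. Bravo and Cominetti [5], building on work of Aygen-Satik, showed that the optimal transport bounds are attained by using dual potentials as coordinates. We borrow that construction in Section 4. Prescribed errors are treated in [7], and Lipschitz maps in [6].

Here the errors are proportional to the steps. This feedback leads to a stationary transport equation, which we solve explicitly as $h\to\infty$ with the help of a Hankel matrix diagonalized by Kalvoda and Šťovíček [15].

**2. Preliminaries and assumptions.** Throughout, $h\ge1$, $0<\theta<1$, and

$$t=1/h,\qquad q=1-t,\qquad R=\min\{a,b/\mu\},$$

with the convention $0^0=1$. We use the following assumptions.

- (H0) $f$ is Fréchet differentiable on a neighborhood of $\mathbb B_a(x^*)$ and satisfies (1.5).
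- (H1) $Q^{-1}$ satisfies (1.3).
- (H2) There is an $M$-Lipschitz map $S:\mathbb B_b(0)\to X$ with $S(0)=x^*$ and $S(y)\in Q^{-1}(y)$ for all $y\in\mathbb B_b(0)$.

Strong regularity in the sense of Robinson [19] is the case of (H2) in which $Q^{-1}(y)\cap\mathbb B_a(x^*)=\{S(y)\}$.

Set

$$g(x)=f(x^*)+\nabla f(x^*)(x-x^*)-f(x).$$

Then $g(x^*)=0$. Under (H0) we have $\|\nabla g\|\le\mu$ on $\mathbb B_a(x^*)$, so $g$ is $\mu$-Lipschitz there. The inclusion (1.1) reads $g(x)\in Q(x)$, and (1.2) reads

$$g(x)+\nabla g(x)(z-x)\in Q(z).\tag{2.1}$$

After an arbitrarily small increase of $M$, assumption (H1) implies:

- (H1)′ For $y',y'',x'$ as in (1.3), there is $x''\in Q^{-1}(y'')$ with $\|x''-x'\|\le M\|y''-y'\|$.

The first lemma is an instance of the contraction argument of Dontchev and Hager [11].

**LEMMA 2.1.** *Assume (H0), (H1)′ and $\theta\le1/2$. Let $x,u,v\in\mathbb B_{R/7}(x^*)$ and $g(u)\in Q(v)$. Then there is a Newton point $z$ at $x$ with*

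$$\|z-v\|\le\frac\theta{1-\theta}\big(\|x-u\|+\|x-v\|\big).$$

*Proof.* Put $\Delta=\|x-u\|+\|x-v\|\le4R/7$. Start from $z^0=v$ and $y^0=g(u)$. Set $y^{i+1}=g(x)+\nabla g(x)(z^i-x)$, and choose $z^{i+1}\in Q^{-1}(y^{i+1})$ with

$$\|z^{i+1}-z^i\|\le M\|y^{i+1}-y^i\|\le\theta^{i+1}\Delta.$$

Assumption (H1)′ applies at each stage, since inductively $\|z^i-v\|\le\Delta$, whence $z^i\in\mathbb B_{5R/7}(x^*)$ and $\|y^{i+1}\|\le\mu R\le b$. As $Q$ has closed graph, the limit of $(z^i)$ satisfies (2.1). ∎

We now define $\theta_h$. For $k\in\mathbb Z$, let $\pi^k$ be the probability measure on $\mathbb Z$ with $\pi^k_j=tq^{k-1-j}$ for $j<k$ and $\pi^k_j=0$ otherwise. Thus $\pi^{k+1}=q\pi^k+t\delta_k$.

For $n\ge1$, let $\Pi_n$ be the set of nonnegative arrays $(\gamma_{ij})$, indexed by $0\le i<n$ and $j<0$, such that

$$\sum_j\gamma_{ij}=tq^{n-1-i},\qquad\sum_i\gamma_{ij}=(1-q^n)\,tq^{-1-j}.\tag{2.2}$$

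These are the transport plans between the positive and negative parts of $\pi^n-\pi^0$. They have mass $1-q^n$ and form a nonempty compact subset of $\ell^1$. For a bounded nonnegative sequence $d=(d_n)_{n\ge1}$, put

$$W_n(d)=\min_{\gamma\in\Pi_n}\sum_{i,j}\gamma_{ij}d_{i-j},\qquad(\mathcal Fd)_n=1-q^n+\theta W_n(d).\tag{2.3}$$

**LEMMA 2.2.** *The map $\mathcal F$ has a unique fixed point $D=D(\theta,h)$, and the following hold.*

(a) *If $d\le\mathcal Fd$, then $d\le D$. If $d\ge\mathcal Fd$, then $d\ge D$.*

(b) $1-q^n\le D_n\le(1-q^n)/(1-\theta)$.

(c) *The function $\Phi_h(\theta)=2\theta hD_1$ is continuous and strictly increasing. The equation*

$$\Phi_h(\theta_h)=1\tag{2.4}$$

*has a unique root. Moreover, $\theta_1=1/3$, and $1/3<\theta_h<1/2$ for $h>1$.*

*Proof.* The map $\mathcal F$ preserves order and is a $\theta$-contraction in the supremum norm. This gives the fixed point and (a). By (a) we have $0\le D\le1/(1-\theta)$, and one more application of $\mathcal F$ gives (b).

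By (a) again, $D$ is nondecreasing in $\theta$. Subtracting the fixed point equations gives

$$\|D(\theta,h)-D(\theta',h)\|_\infty\le\frac{|\theta-\theta'|}{(1-\theta)(1-\theta')}.$$

Hence $\Phi_h$ is continuous and strictly increasing. Since $\Pi_1$ has a single element,

$$hD_1=1+\theta\sum_{n\ge1}tq^{n-1}D_n.$$

By (b), $2\theta<\Phi_h(\theta)\le2\theta/(1-\theta)$, and the second inequality is strict if $h>1$. For $h=1$ it is an equality, since then $D_1=1+\theta D_1$. ∎

For $q<\rho\le1$ we shall write

$$\kappa=\sum_{i\ge0}tq^i\rho^{-1-i}=\frac t{\rho-q}.\tag{2.5}$$

Note that $\kappa\to1$ as $\rho\to1$.

**3. Convergence analysis.** We begin with Aubin continuity, the regularity assumption of [2].

**THEOREM 3.1.** *Assume (H0) and (H1), and suppose that for some integer $n\ge1$,*

$$\theta\Big(3-q^n\Big(1+nt-\frac{2\theta}{1-\theta}\Big)\Big)<1.\tag{3.1}$$

*Then there are $C\ge1$ and $\rho<1$, depending only on $\theta$ and $h$, with the following property. For every $x_0\in\mathbb B_{R/C}(x^*)$ there are a sequence satisfying (1.7) and a solution $\hat x$ of (1.1) such that*

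$$\|\hat x-x^*\|\le C\|x_0-x^*\|,\qquad\|x_k-\hat x\|\le C\rho^k\|x_0-x^*\|.$$

*If $x^*$ is the only solution in $\mathbb B_a(x^*)$, then $\hat x=x^*$.*

*Proof.* We shall choose each Newton point near a point $v_k\in Q^{-1}(g(u_k))$, where $(u_k)$ is a slowed-down version of $(x_k)$.

Take $x^*=0$. Increase $M$ slightly, so that (H1)′ holds and (3.1) remains true. Put

$$p=q^n,\qquad c=t\sum_{i=0}^{n-1}(q^i-p)=1-p-ntp\ge0.$$

By (3.1) there is $\beta>2\theta p/(1-\theta)$ with $\theta(2+c+\beta)<1$. In particular, $\theta<1/2$. The inequalities

$$\theta(c\rho^{-n}+\kappa+\beta)<1-\theta,\qquad q\beta+\theta t(\beta+p+p\kappa\rho^{-n})<\beta\rho\tag{3.2}$$

hold at $\rho=1$. Fix $\rho\in(q,1)$ for which they still hold. Set

$$L=\frac{2\|x_0\|}\beta,\qquad r=\|x_0\|+L\Big(1+\beta+\frac{t\beta}{1-\rho}\Big).$$

For $C$ large enough, $\|x_0\|\le R/C$ implies $r\le R/7$.

We construct $v_k$ and $w_k$ for $k\ge0$, with $w_j=0$ for $j<0$. They determine the points

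$$m_0=x_0,\qquad m_{k+1}=qm_k+tv_k,$$

$$x_k=m_k+t\sum_{i\ge0}q^iw_{k-1-i},\qquad u_k=m_k+t\sum_{i\ge0}\min\{q^i,p\}\,w_{k-1-i}.$$

With $z_k=v_k+w_k$, these definitions give $x_{k+1}=qx_k+tz_k$. We require that

$$g(u_k)\in Q(v_k),\qquad\|v_k-m_k\|\le\beta L\rho^k,\tag{3.3}$$

$$z_k\text{ is a Newton point at }x_k,\qquad\|w_k\|\le L\rho^k.\tag{3.4}$$

Since $u_0=x_0$, assumption (H1)′ provides $v_0\in Q^{-1}(g(u_0))$ with $\|v_0\|\le\theta\|x_0\|$. Thus (3.3) holds for $k=0$.

Suppose that (3.3) holds up to $k$ and (3.4) up to $k-1$. As $m_{j+1}-m_j=t(v_j-m_j)$, we have $\|m_j\|\le\|x_0\|+t\beta L/(1-\rho)$ for $j\le k+1$. Hence $x_k,u_k,v_k\in\mathbb B_r(0)$. Moreover,

$$\|x_k-u_k\|\le c\rho^{-n}L\rho^k,\qquad\|x_k-v_k\|\le(\kappa+\beta)L\rho^k.$$

Lemma 2.1 and the first inequality of (3.2) give $w_k$ satisfying (3.4). Then $u_{k+1}\in\mathbb B_r(0)$, and

$$u_{k+1}-u_k=t\Big(v_k-m_k+pw_k-t\sum_{i\ge n}q^iw_{k-1-i}\Big).$$

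The norm of this vector is at most $t(\beta+p+p\kappa\rho^{-n})L\rho^k$. By (H1)′, choose $v_{k+1}\in Q^{-1}(g(u_{k+1}))$ with $\|v_{k+1}-v_k\|\le\theta\|u_{k+1}-u_k\|$. Since

$$v_{k+1}-m_{k+1}=(v_{k+1}-v_k)+q(v_k-m_k),$$

the second inequality of (3.2) gives (3.3) for $k+1$. This completes the construction.

The sequence $(m_k)$ has a limit $\hat x\in\mathbb B_r(0)$, with $\|m_k-\hat x\|\le t\beta L\rho^k/(1-\rho)$. Each of $x_k,u_k,v_k$ lies within $(\kappa+\beta)L\rho^k$ of $m_k$. This gives the stated estimates, and passing to the limit in (3.3) yields $g(\hat x)\in Q(\hat x)$. ∎

**COROLLARY 3.2.** *Under (H0) and (H1), the conclusion of Theorem 3.1 holds in each of the following cases:*

(a) *$h>1$ and $\theta<1/3+\varepsilon_h$, for a suitable $\varepsilon_h>0$;*

(b) *$h=2$ and $\theta\le0.356$;*

(c) *$\theta<\theta_A$ and $h\ge h_0(\theta)$, for a suitable $h_0(\theta)$, where $\theta_A=0.371\ldots$ is the root of*

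$$\theta\big(3-e^{-2\theta/(1-\theta)}\big)=1.$$

*Proof.* The left side of (3.1) increases with $\theta$. For $n=1$ and $\theta=1/3$ it equals $1-qt/3$, which gives (a). For $n=1$ and $h=2$ it equals $\theta\big(9/4+\theta/(1-\theta)\big)$, which gives (b). For (c), put $\tau=2\theta/(1-\theta)$ and $n=\lceil\tau h\rceil$. As $h\to\infty$, the left side of (3.1) tends to $\theta(3-e^{-\tau})<1$. ∎

With a Lipschitz selection we reach $\theta_h$.

**THEOREM 3.3.** *Assume (H0) and (H2), and let $\theta<\theta_h$. There is $\rho<1$, depending only on $\theta$ and $h$, such that every $x_0\in\mathbb B_{R/72}(x^*)$ starts a sequence satisfying (1.7) and*

$$\|x_k-x^*\|\le9\rho^k\|x_0-x^*\|.\tag{3.5}$$

*In the strongly regular case, $z_k$ is the only Newton point at $x_k$ in $\mathbb B_{R/2}(x^*)$.*

The theorem rests on an estimate for sequences in a normed space that satisfy

$$x_{k+1}=qx_k+tz_k,\qquad\|y_k-y_l\|\le\theta\|x_k-x_l\|,\qquad\|z_k-y_k\|\le\theta\|z_k-x_k\|.\tag{3.6}$$

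**PROPOSITION 3.4.** *Let $\theta<\theta_h$. There is $\rho=\rho(\theta,h)<1$ such that, if (3.6) holds for $0\le k,l\le K$, then*

$$\|z_k-x_k\|\le\theta^{-1}\rho^k\|x_0-y_0\|\qquad(0\le k\le K).$$

*Proof.* Choose $\rho\in(q,1)$ so close to $1$ that $\kappa\theta<1$ and

$$\lambda:=\Phi_h(\theta)+2\theta\eta<1,\qquad\text{where}\quad\eta=\frac{\kappa-1}{(1-\theta)(1-\kappa\theta)}.$$

For $j<0$ put $x_j=z_j=x_0$ and $y_j=y_0$. The second relation in (3.6) then holds for all $k,l\le K$, and $x_k=\sum_j\pi^k_jz_j$ for all $k\le K+1$. Let

$$\varepsilon=\sup_{j\le K}\rho^{-j}\|z_j-y_j\|<\infty.$$

We claim that

$$\|x_k-x_l\|\le2\varepsilon\rho^l\big(D_{k-l}+\eta(1-q^{k-l})\big)\qquad(l<k\le K+1).\tag{3.7}$$

This is trivial for $k\le0$, and we proceed by induction on $k$. Put $n=k-l$, and let $\gamma\in\Pi_n$ attain $W_n(D)$. By (2.2),

$$x_k-x_l=\sum_{i,j}\gamma_{ij}(z_{l+i}-z_{l+j}).$$

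In this sum $l+j<l+i<k$. The induction hypothesis therefore gives

$$\|z_{l+i}-z_{l+j}\|\le2\varepsilon\rho^{l+j}+\theta\|x_{l+i}-x_{l+j}\|\le2\varepsilon\rho^{l+j}(1+\theta D_{i-j}+\theta\eta).$$

By (2.3), (2.5) and Lemma 2.2(b),

$$\sum_{i,j}\gamma_{ij}(1+\theta D_{i-j})=D_n,\qquad\sum_{i,j}\gamma_{ij}\rho^j=\kappa(1-q^n),\qquad1+\theta D_{i-j}\le\frac1{1-\theta}.$$

Since $\rho^j\ge1$ for $j<0$, it follows that

$$\sum_{i,j}\gamma_{ij}\rho^j(1+\theta D_{i-j}+\theta\eta)\le D_n+(1-q^n)\Big(\frac{\kappa-1}{1-\theta}+\kappa\theta\eta\Big)=D_n+\eta(1-q^n).$$

This proves (3.7).

For $0\le k\le K$ we deduce that

$$\|z_k-y_k\|\le\theta\|z_k-x_k\|=\theta h\|x_{k+1}-x_k\|\le\lambda\varepsilon\rho^k.\tag{3.8}$$

Hence $\varepsilon\le\max\{\lambda\varepsilon,\|x_0-y_0\|\}$, and so $\varepsilon\le\|x_0-y_0\|$. Inserting this in (3.8) finishes the proof. ∎

*Proof of Theorem 3.3.* Take $x^*=0$. Increasing $M$ does not change $R$, so we may assume that $1/5\le\theta<\theta_h<1/2$. In this range $(1+\theta)^2\le9\theta(1-\theta)$.

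For $\|x\|\le R/4$ and $\|z\|\le R/2$ we have

$$\|g(x)+\nabla g(x)(z-x)\|\le\mu(2\|x\|+\|z\|)\le\mu R\le b.$$

Thus $z\mapsto S\big(g(x)+\nabla g(x)(z-x)\big)$ is a $\theta$-contraction of $\mathbb B_{R/2}(0)$ into itself. Its fixed point $z(x)$ is a Newton point at $x$, and

$$\|z(x)\|\le\frac{2\theta}{1-\theta}\|x\|\le2\|x\|.$$

In the strongly regular case, every Newton point at $x$ in $\mathbb B_{R/2}(0)$ is a fixed point of this contraction, and hence equals $z(x)$.

Run (1.7) with $z_k=z(x_k)$, and suppose that $x_0,\dots,x_K\in\mathbb B_{R/4}(0)$. With $y_k=S(g(x_k))$, the relations (3.6) hold for $0\le k,l\le K$, and $\|y_k\|\le\theta\|x_k\|$. By Proposition 3.4,

$$(1-\theta)\|x_K\|\le\|x_K-y_K\|\le(1+\theta)\|z_K-x_K\|\le\frac{(1+\theta)^2}\theta\rho^K\|x_0\|.$$

This gives (3.5) for $k=K$. It also gives $\|x_{K+1}\|\le2\|x_K\|\le18\|x_0\|\le R/4$, so the induction continues. ∎

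**4. Sharpness of the threshold.** Above $\theta_h$ there is no uniform radius, even for smooth equations.

**THEOREM 4.1.** *Let $h\ge1$ and $\theta_h<\theta<1$. There is a finite-dimensional space $X$ with the maximum norm that has the following property. For every $\delta>0$ there is a $C^\infty$ map $f:X\to X$ with*

$$f(0)=0,\qquad\nabla f(0)=I,\qquad\|\nabla f(x)-I\|\le\theta\quad(x\in X),$$

*for which the iteration $x\mapsto x-h^{-1}\nabla f(x)^{-1}f(x)$ has an attracting cycle of period at least $2$ in $\mathbb B_\delta(0)$.*

With $G\equiv\{0\}$, these problems are strongly regular and satisfy (H0)–(H2) with $M=1$, $\mu=\theta$ and arbitrary $a,b$. Their Newton points are unique, and (1.6) coincides with (1.7).

We first construct a periodic solution of (3.6).

**PROPOSITION 4.2.** *If $\theta_h<\theta<1$, then for some $N\ge2$ the system (3.6) has an $N$-periodic solution, with $x_0,\dots,x_{N-1}$ distinct, in a finite-dimensional space with the maximum norm.*

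*Proof.* Let $\bar\pi^k$ be the image of $\pi^k$ in $\mathbb Z_N=\mathbb Z/N\mathbb Z$. For a pseudometric $d$ on $\mathbb Z_N$ and a signed measure $\nu$ of total mass zero, put

$$\|\nu\|_d=\max\Big\{\sum_j\nu_ju_j:\ |u_i-u_j|\le d(i,j)\text{ for all }i,j\Big\}.$$

By Kantorovich–Rubinstein duality, this seminorm is the least $d$-cost of transporting $\nu^+$ to $\nu^-$. The right side of

$$d(k,l)=\tfrac12\|\bar\pi^k-\bar\pi^l\|_{\ell^1}+\theta\|\bar\pi^k-\bar\pi^l\|_d\tag{4.1}$$

therefore defines a $\theta$-contraction on the translation invariant pseudometrics. Write its fixed point as $d(k,l)=D^N_{k-l}$. It is bounded by $1/(1-\theta)$, and it is a metric because the $\bar\pi^k$ are distinct.

We claim that

$$\underline D_n:=\liminf_{N\to\infty}D^N_n\ge D_n\qquad(n\ge1).\tag{4.2}$$

Fix $n$, and for $N>n$ represent $\mathbb Z_N$ by $\{n-N,\dots,n-1\}$. The positive and negative parts of $\bar\pi^n-\bar\pi^0$ are

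$$\frac{1-q^{N-n}}{1-q^N}\,tq^{n-1-i}\quad(0\le i<n),\qquad\frac{1-q^n}{1-q^N}\,tq^{-1-j}\quad(n-N\le j<0).$$

They converge in $\ell^1$ to the marginals in (2.2). Take a subsequence along which $D^N_n\to\underline D_n$ and optimal plans converge entrywise. By the $\ell^1$ convergence of the marginals, the limit $\gamma$ belongs to $\Pi_n$. Fatou's lemma in (4.1) gives

$$\underline D_n\ge1-q^n+\theta\sum_{i,j}\gamma_{ij}\underline D_{i-j}\ge(\mathcal F\underline D)_n.$$

Now (4.2) follows from Lemma 2.2(a). Since $\Phi_h(\theta)>1$, we can fix $N\ge2$ with $2\theta hD^N_1>1$.

Let $X$ have one coordinate for each ordered pair $(k,l)$ of distinct elements of $\mathbb Z_N$. For each pair, let $u^{kl}$ attain the maximum defining $\|\bar\pi^k-\bar\pi^l\|_d$, where $d$ is the solution of (4.1). Define

$$(y_j)_{kl}=\theta u^{kl}_j,\qquad(z_j)_{kl}=\theta u^{kl}_j+\tfrac12\operatorname{sgn}(\bar\pi^k_j-\bar\pi^l_j),\qquad x_i=\sum_j\bar\pi^i_jz_j.$$

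Then $x_{k+1}=qx_k+tz_k$. By (4.1), the $(k,l)$ coordinate of $x_k-x_l$ equals $D^N_{k-l}$. Hence the $x_k$ are distinct, and

$$\|y_k-y_l\|\le\theta D^N_{k-l}\le\theta\|x_k-x_l\|.$$

Finally,

$$\|z_k-y_k\|\le\tfrac12<\theta hD^N_1\le\theta h\|x_{k+1}-x_k\|=\theta\|z_k-x_k\|.\qquad∎$$

*Proof of Theorem 4.1.* Apply Proposition 4.2 with some $\sigma\in(\theta_h,\theta)$ in place of $\theta$. By McShane's theorem [16], applied to each coordinate, a Lipschitz map from a subset of $X$ into $X$ extends to $X$ with the same constant. In particular, $x_k\mapsto y_k$ extends to a $\sigma$-contraction of $X$.

Let $x^*$ be its fixed point. It differs from every $x_k$: otherwise $y_k=x_k$, and (3.6) would give $z_k=x_k$ and then $x_{k+1}=x_k$.

By the Hahn–Banach theorem there are linear operators $E_k$ with

$$\|E_k\|\le\sigma,\qquad E_k(z_k-x_k)=z_k-y_k.$$

For small $r>0$, define

$$T(x)=y_k+E_k(x-x_k)\ \text{ on }\mathbb B_r(x_k),\qquad T(x)=x^*\ \text{ on }\mathbb B_r(x^*).$$

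If $x,x'$ lie in two of these balls, with centers at distance $\Delta>0$, then for $r$ small enough

$$\|T(x)-T(x')\|\le\sigma(\Delta+2r)\le\theta(\Delta-2r)\le\theta\|x-x'\|.$$

Thus $T$ is $\theta$-Lipschitz on the union of the balls. Extend it to $X$ with the same constant, and convolve it with an even $C^\infty$ probability density supported in $\mathbb B_{r/2}(0)$. The result, still denoted by $T$, is smooth and $\theta$-Lipschitz. It is unchanged on the balls of radius $r/2$, since such a convolution preserves affine maps.

Put $f(x)=x-T(x)$. Then $f(x^*)=0$, $\nabla f(x^*)=I$ and $\|\nabla f-I\|\le\theta$. On $\mathbb B_{r/2}(x_k)$, the map $f$ agrees with an invertible affine map that vanishes at $z_k$. The iteration there is

$$x\mapsto qx+tz_k=x_{k+1}+q(x-x_k).$$

Hence $(x_k)$ is an attracting cycle. Replacing $f$ by $x\mapsto\lambda f(x^*+x/\lambda)$, with $\lambda>0$ small, moves the solution to $0$ and the cycle into $\mathbb B_\delta(0)$. ∎

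**5. The limiting threshold.** It remains to find how large $\theta_h$ can be.

**THEOREM 5.1.** *Equation (1.8) has a unique root $\theta_\infty$ in $(0,1)$, and $0.391<\theta_\infty<0.392$. For every $h\ge1$,*

$$\frac1{216h}\le\theta_\infty-\theta_h\le\frac4h.$$

We approximate $D$ by means of the matrix

$$P_{mn}=\frac m{(m+n-1)(m+n)}\qquad(m,n\ge1),$$

whose rows sum to $1$. Define

$$c_n=\sum_{k\ge0}\theta^k(P^k)_{1n},\qquad\psi(s)=\sum_{n\ge1}c_ns^n\quad(0\le s\le1).$$

Then

$$c_n=\delta_{1n}+\theta\sum_mc_mP_{mn},\qquad\sum_nc_n=\frac1{1-\theta}.\tag{5.1}$$

**PROPOSITION 5.2.** *For $0<\theta<1/2$ and $h\ge1$,*

$$\psi(t)\le D_1\le\frac{\psi(t)}{1-\theta\psi(t)}.$$

*Proof.* For $h=1$ we have $D_1=1/(1-\theta)=\psi(1)$. So let $h>1$.

*Step 1: an integral equation.* Let $U$ be uniform on $(0,1)$, and for $0\le s<1$ put

$$\zeta_s=\frac U{1-s+sU}.$$

This variable increases with $s$ and has density $(1-s)/(1-s\zeta)^2$ on $(0,1)$. Expanding $(1-s\zeta)^{-2}$ in a power series, we obtain for $m\ge1$

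$$s\,\mathbb E\zeta_s^m=\sum_nP_{mn}s^n,\qquad\mathbb E\big[m(1-\zeta_s)\zeta_s^{m-1}\big]=(1-s)\sum_nnP_{mn}s^{n-1}.$$

Set $\chi(s)=(1-s)\psi'(s)$. By (5.1),

$$\psi(s)=s+\theta s\,\mathbb E\psi(\zeta_s),\qquad\chi(s)=1-s+\theta\,\mathbb E\chi(\zeta_s).\tag{5.2}$$

The function $\chi$ is nonnegative, and it is bounded because $n(1-s)s^{n-1}\le1$. The second equation in (5.2) expresses $\chi$ as the fixed point of a contraction on the bounded Borel functions on $[0,1)$. This contraction preserves nonincreasing functions, so $\chi$ is nonincreasing.

Let $\varphi(x)=\psi(1-e^{-x})$ for $x\ge0$. Then $\varphi(0)=0$ and $\varphi'(x)=\chi(1-e^{-x})$. Hence $\varphi$ is increasing, concave and subadditive.

*Step 2: a continuous transport problem.* Put $\tau=-\log q$. Fix $n\ge1$ and let $s=1-q^n$. Let $\xi$ have density proportional to $e^x$ on $[0,n\tau)$, and let $\xi'$ have density $e^x$ on $(-\infty,0)$.

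Among integrable random variables with given laws, the expectation of a concave function of their sum is least when they are comonotone, that is, nondecreasing functions of one uniform variable (see [17]). For $\xi$ and $-\xi'$ the comonotone coupling is

$$e^{\xi}=\frac{1-s+sU}{1-s},\qquad e^{\xi'}=1-U.$$

It satisfies $1-e^{-(\xi-\xi')}=\zeta_s$. Therefore, minimizing over all couplings,

$$\min\mathbb E\varphi(\xi-\xi')=\mathbb E\psi(\zeta_s).\tag{5.3}$$

*Step 3: discretization.* Put $d_m=\varphi(m\tau)=\psi(1-q^m)$ for $m\ge1$, and let $K_n=s\,\mathbb E\psi(\zeta_s)$. By (5.2), $d_n=s+\theta K_n$. We claim that

$$K_n\le W_n(d)\le K_n+sd_1.\tag{5.4}$$

Given $\gamma\in\Pi_n$, let $(J,J')$ have law $\gamma/s$. Let $V$ be independent of $(J,J')$, with density proportional to $e^x$ on $[0,\tau)$. By (2.2), $\tau J+V$ and $\tau J'+V$ have the laws of $\xi$ and $\xi'$. Their difference is $\tau(J-J')$, so (5.3) gives the lower bound in (5.4).

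Conversely, take the coupling of Step 2 and put $J=\lfloor\xi/\tau\rfloor$, $J'=\lfloor\xi'/\tau\rfloor$. Then $s$ times the law of $(J,J')$ belongs to $\Pi_n$. Moreover,

$$d_{J-J'}\le\varphi(\xi-\xi'+\tau)\le\varphi(\xi-\xi')+d_1,$$

which gives the upper bound.

The lower bound in (5.4) says that $d\le\mathcal Fd$. Next, $\theta d_1\le\theta/(1-\theta)<1$, so we may put $\lambda=1/(1-\theta d_1)$. The upper bound yields

$$(\mathcal F(\lambda d))_n\le s+\theta\lambda(K_n+sd_1)=\lambda d_n.$$

By Lemma 2.2(a), $d\le D\le\lambda d$. Since $d_1=\psi(t)$, the proof is complete. ∎

*Proof of Theorem 5.1.* We use [15, Theorem 3] with parameters $(1,1,2)$, after the substitution $y=\pi x$. It states that the operator on $\ell^2$ with matrix

$$H_{mn}=\frac{\sqrt{mn}}{(m+n-1)(m+n)}\qquad(m,n\ge1)$$

is unitarily equivalent to multiplication by $y/\sinh y$ in $L^2$ of the probability measure

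$$\frac2{\pi^2}\,\frac{y^2\cosh y}{\sinh^2y}\,dy\quad\text{on }(0,\infty).$$

The unitary map sends the first basis vector to the constant $1$.

As $P_{mn}=\sqrt{m/n}\,H_{mn}$, we get

$$p_k:=(P^k)_{11}=(H^k)_{11}=\frac2{\pi^2}\int_0^\infty\Big(\frac y{\sinh y}\Big)^{k+2}\cosh y\,dy.$$

Consequently,

$$\Phi_\infty(\theta):=2\theta c_1=2\theta\sum_{k\ge0}p_k\theta^k=\frac{4\theta}{\pi^2}\int_0^\infty\frac{y^2\coth y}{\sinh y-\theta y}\,dy.$$

Thus (1.8) reads $\Phi_\infty(\theta)=1$. Since $p_0=1$ and $0\le p_k\le1$, the function $\Phi_\infty$ is strictly increasing, and

$$2\le\Phi_\infty'\le8\quad\text{on }[0,1/2].\tag{5.5}$$

Integration by parts gives

$$p_k=\frac{2(k+2)}{\pi^2(k+1)}\int_0^\infty\Big(\frac y{\sinh y}\Big)^{k+1}dy.$$

Expanding the powers of $1/\sinh y$ in exponentials, we find

$$p_1=\frac12,\qquad p_2=2-\frac{\pi^2}6,\qquad p_3=\frac{15-\pi^2}{18}.$$

The $p_k$ are the moments of a measure on $[0,1]$, so they are nonincreasing and log-convex. Hence $p_3(p_3/p_2)^{k-3}\le p_k\le p_3$ for $k\ge3$. Summing the resulting geometric series gives

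$$\Phi_\infty(0.391)<0.9993,\qquad\Phi_\infty(0.392)>1.00007.$$

This locates $\theta_\infty$.

Now take $\theta=\theta_h\in[1/3,1/2)$. Since $c_2\ge\theta P_{12}=\theta/6$ and $\sum c_n\le2$,

$$c_1+\theta t/6\le h\psi(t)\le c_1+2t.$$

The lower bound of Proposition 5.2 gives

$$1=\Phi_h(\theta_h)\ge\Phi_\infty(\theta_h)+t/27.$$

In particular, $\theta_h<\theta_\infty<2/5$. It follows that $\theta\psi(t)\le\theta t/(1-\theta)\le2t/3$, and so $(1-\theta\psi(t))^{-1}\le1+2t$. The upper bound of Proposition 5.2 now gives

$$1\le(\Phi_\infty(\theta_h)+2t)(1+2t)\le\Phi_\infty(\theta_h)+8t.$$

Thus $t/27\le\Phi_\infty(\theta_\infty)-\Phi_\infty(\theta_h)\le8t$, and (5.5) completes the proof. ∎

**REMARK 5.3.** Section 3 uses only that $g$ is $\mu$-Lipschitz, that $g(x^*)=0$, and that the operators $\nabla g(x_k)$ have norm at most $\mu$. Its results therefore extend to nonsmooth Newton-like methods. Replace $\nabla f(x^*)$ by a bounded linear operator $A$ such that $f-A$ is $\mu$-Lipschitz on $\mathbb B_a(x^*)$, and replace $\nabla f(x_k)$ by any $A_k$ with $\|A_k-A\|\le\mu$. If the assumptions hold with $a=b=\infty$, every starting point is admissible.

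**REMARK 5.4.** Under (H0) and (H1) alone, Corollary 3.2 and Theorems 4.1 and 5.1 place the best threshold attainable with a constant $h\ge1$ in the interval $[\theta_A,\theta_\infty]$. We do not know its exact value. We also leave open the boundary case $\theta=\theta_h$ under (H2), and whether damping improves the bound $1/2$ of [2] under the stronger condition (1.4).
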